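# Counting Snapshots: The Exact Limits of Variance Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance reduction (VR) methods combine a few full gradients, called snapshots, with many stochastic gradients. We determine, up to absolute constants, the smallest error that any randomized algorithm can guarantee with $K$ snapshots and $T$ stochastic gradients. For a large sum of $L$-smooth convex functions over a set of diameter $D$, this error is
$$\frac{LD^2}{T}\cdot\frac{T^{2^{-K}}}{1+(K-\log_2\log_2T)_+}.$$
The lower bound holds for quadratics. It shows that the outer-loop guarantee of AdaSVRG (Dubois-Taine et al., 2021) is unimprovable, and remains so when iterated up to $\log_2\log_2T$ times. In this range, AdaSVRG with doubling inner-loops is optimal even among algorithms that read $T$ component functions in full and see every individual gradient at each snapshot. We also obtain the exact dependence on the initial suboptimality and on the violation of interpolation.

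## 1 Introduction

SVRG (Johnson and Zhang, 2013) and its descendants minimize an average of $n$ functions using two kinds of work. Each outer-loop computes a full gradient at a snapshot point, and each inner step evaluates one component. Complexity bounds usually add the two costs, although they behave differently. A snapshot can be spread over many machines in one round of communication, whereas inner steps are sequential and touch little data. It is therefore natural to count them separately (Mahdavi and Jin, 2013).

The analysis of AdaSVRG by Dubois-Taine et al. (2021) gives a concrete estimate of what one snapshot is worth. AdaSVRG runs AdaGrad (Duchi et al., 2011) on variance-reduced gradients. One outer-loop with $m$ inner steps turns a suboptimality $\Delta_k$ into
$$\Delta_{k+1}\lesssim \frac{LD^2}{m}+\sqrt{\frac{LD^2\Delta_k}{m}},\tag{1}$$
whatever the value of $n$. From this, its authors deduce that a single outer-loop converges as $O(1/\sqrt m)$, and that $O(\log T)$ outer-loops give an $O(1/T)$ error.

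The method behind (1) is very simple. It uses no momentum, importance sampling or curvature information, and it forgets every snapshot but the last. One might expect a better algorithm to replace the square root with something smaller, at least after a few snapshots have accumulated. We prove that no algorithm can.

### 1.1 Background and Contributions

**A lower bound for every number of snapshots**: Theorem 1 gives the lower bound stated in the abstract. For $K=1,2,3,\dots$ the optimal errors are of order $T^{-1/2},T^{-3/4},T^{-7/8},\dots$. The closest earlier result is the finite-sum lower bound of Woodworth and Srebro (2016). If each snapshot is charged as one pass over the data, it yields at best $LD^2/(KT)$, which is too small by a power of $T$ for every fixed $K$. Lower bounds on communication rounds (Arjevani and Shamir, 2015; Lee et al., 2017; Woodworth et al., 2021) concern different models and do not give these exponents. Exponents involving $2^{-K}$ are known in batched bandits (Perchet et al., 2016) and batched convex optimization (Duchi et al., 2018), where no exact gradients are available.

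**Reading whole functions does not help**: For $K\le\log_2\log_2T$, Theorem 2 gives the same bound when each component query reveals the entire function. It therefore covers subsampled Newton steps, exact proximal steps and any preconditioner built from $T$ examples.

**A matching method**: Theorem 3 attains the bound of Theorem 1. Its ingredients are known: the recursion (1), followed by the momentum of Allen-Zhu (2017) and Zhou et al. (2018). Song et al. (2020) first obtained a doubly logarithmic number of epochs, and Liu et al. (2022) and Rodomanov et al. (2024) gave adaptive versions. Our main contribution is the lower bounds.

**The mixed-oracle question**: Mahdavi and Jin (2013) asked whether $O(\log T)$ full gradients allow a rate better than $O(1/T)$. When gradient evaluations are counted, the optimal rate is $\Theta(1/(T\log T))$. When sampled functions are counted, it is at least of order $1/(T\log^2T)$. In both cases the $O(1/T)$ rate takes $\log_2\log_2T\pm O(1)$ snapshots.

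**Over-parameterization**: Dubois-Taine et al. (2021) also propose running AdaGrad first and then switching to AdaSVRG. Our bounds include their measure of approximate interpolation, and show that such a first phase is worth exactly one snapshot (Corollary 1).

## 2 Problem setup

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over a convex compact set $X\subset\mathbb R^d$ of diameter at most $D$, starting from $w_0\in X$. The dimension is unrestricted. We assume that:

1. each $f_i:\mathbb R^d\to\mathbb R$ is convex with an $L$-Lipschitz gradient;
2. some $w^*\in X$ has $\nabla f(w^*)=0$, and we write $f^*=f(w^*)$;
3. $f(w_0)-f^*\le\Delta$;
4. $f^*-\frac1n\sum_i\inf f_i\le\zeta^2$.

Taking $\Delta=LD^2$ and $\zeta=\infty$ makes the last two conditions vacuous. The case $\zeta=0$ is exact interpolation.

A *snapshot* at $x\in\mathbb R^d$ returns $f(x)$ and $\nabla f(x)$. A *component query* $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. A *$(K,T)$-algorithm* makes at most $K$ snapshots and $T$ component queries, in any adaptive and randomized order, and outputs $\hat w\in X$. It knows $X$, $w_0$ and all the parameters, and it may choose and reuse indices freely. Let $\mathcal E(K,T)$ be the infimum, over these algorithms, of the worst-case value of $\mathbb E f(\hat w)-f^*$.

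Throughout, $K\ge1$, $T\ge32K$ and $LD^2/T\le\Delta\le LD^2$. We define
$$s=\max\Big\{2,\ \min\Big\{\frac{\Delta T}{LD^2},\sqrt{\frac{\zeta^2T}{LD^2}}\Big\}\Big\},\qquad K_0=\log_2\log_2s,\qquad \Lambda=1+(K-K_0)_+,$$
$$R(K,T)=\frac{LD^2}{T}\cdot\frac{s^{2^{-K}}}{\Lambda}.$$
Note that $2\le s\le T$, and that $s=T$ when conditions 3 and 4 are vacuous.

By *$m$ steps of AdaGrad* from $x_1$ we mean the iteration
$$x_{t+1}=\Pi_X\Big(x_t-\frac{D}{\sqrt2}\cdot\frac{g_t}{(\sum_{r\le t}\|g_r\|^2)^{1/2}}\Big),$$
with $0/0=0$ and output $\bar x=\frac1m\sum_{t=1}^mx_t$. An outer-loop of AdaSVRG starts at its snapshot point $w$ and uses $g_t=g(x_t;w)$, where
$$g(x;w)=\nabla f_i(x)-\nabla f_i(w)+\nabla f(w)$$
for a fresh uniform index $i$.

**Lemma 1** (Single loop; Dubois-Taine et al., 2021; Vaswani et al., 2020). *Let $\rho^2=8LD^2$. After $m$ steps of AdaGrad,*
$$\mathbb Ef(\bar x)-f^*\le\frac{\rho^2}{m}+\rho\sqrt{\frac\nu m}.$$
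*Here $\nu=f(w)-f^*$ if $g_t=g(x_t;w)$, and $\nu=\zeta^2$ if $g_t=\nabla f_i(x_t)$ for a fresh uniform $i$.*

Dubois-Taine et al. state the variance-reduced case under weaker hypotheses. However, the second-moment bound in their proof uses convex components and $\nabla f(w^*)=0$, the latter as noted by Rodomanov et al. (2024). Appendix C gives the short proof under our assumptions.

## 3 Lower bounds

Both lower bounds tolerate a more informative snapshot. Fix any integer $B\ge1$. A *rich snapshot* takes $B$ points, chosen together, and returns the value and gradient of every individual $f_i$ at each of them.

**Theorem 1** (Snapshots and stochastic gradients). *There is an absolute constant $c>0$ with the following property. If $n\ge16T\log_2T$, then for every $(K,T)$-algorithm there is an instance with quadratic components on which*
$$\mathbb Ef(\hat w)-f^*\ge c\,R(K,T).$$
*This remains true if all snapshots are rich.*

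Some condition on $n$ is needed, because $n$ component queries reproduce a snapshot. For $K=1$ and $\zeta=\infty$, the bound is of order $\sqrt{LD^2\Delta/T}$, which matches Lemma 1. Tightness for one loop would not by itself exclude gains from combining several snapshots. Theorem 1 excludes these too.

Next, we say that an algorithm *reads* a component if it receives a complete description of that function.

**Theorem 2** (Snapshots and complete components). *In the setting of Theorem 1, every algorithm that takes $K$ rich snapshots and reads $T$ adaptively chosen components has, on some quadratic instance,*
$$\mathbb Ef(\hat w)-f^*\ge c\,R(K,T)/\Lambda .$$
*In particular, the bound of Theorem 1 is unchanged for $K\le K_0$.*

Thus, during the first $K_0$ snapshots, no amount of computation on the sampled data improves the rate.

The proofs are in Appendices A and B, and we outline the idea here. A group forming a small fraction $p\asymp1/T$ of the components is likely to be missed by the algorithm. Take $k$ such groups, and let each one tie a common block of variables to a new block of its own through a secret rotation. Their curvatures on the common block add up to $pk$. Their forces on the new blocks are orthogonal, and so add up to only $p\sqrt k$.

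This force can move the new blocks a constant distance, provided that the next level resists with about $\sqrt k$ groups. Repeating the construction gives a tree whose levels have curvatures $pk,\ pk^{1/2},\ pk^{1/4},\dots$, which is the recursion (1). Each snapshot carries the algorithm through only one more level of rotations. Once the branching has fallen to a constant, we attach ordinary chains, which account for the factor $1/\Lambda$.

The chains go back to Nesterov (2004), and hiding finite-sum chains by random rotations follows Woodworth and Srebro (2016). The level-by-level argument is a continuous form of pointer chasing (Nisan and Wigderson, 1993).

## 4 Attaining the lower bound

> **Algorithm 1: AdaSVRG with a snapshot budget**
>
> Set $m=\lfloor T/8\rfloor$, $K_1=\min\{K,\lceil K_0\rceil\}$, $K_2=K-K_1$ and $w=w_0$.
>
> **Phase 0 (AdaGrad).** If $\zeta^2LD^2<\Delta^2T$, replace $w$ by the output of $m$ steps of AdaGrad with plain stochastic gradients.
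>
> **Phase 1 (AdaSVRG).** For $k=1,\dots,K_1$, replace $w$ by the output of an outer-loop with $\lceil 2^{k-K_1}m\rceil$ steps.
>
> **Phase 2 (momentum).** Set $z=w$. For $k=1,\dots,K_2$:
> 1. Take a snapshot at $w$ and set $\theta=2/(k+3)$.
> 2. Repeat $\lceil m/K_2\rceil$ times: set $y=(1-\theta)w+\theta z$, update $z\leftarrow\Pi_X\big(z-g(y;w)/(3L\theta)\big)$, and record $(1-\theta)w+\theta z$.
> 3. Replace $w$ by the average of the points recorded in step 2.
>
> Return $w$.

**Theorem 3** (Matching upper bound). *For every $n$, Algorithm 1 is a $(K,T)$-algorithm with expected error at most $C\,R(K,T)$, where $C$ is an absolute constant. Hence, for $n\ge16T\log_2T$,*
$$c\,R(K,T)\le\mathcal E(K,T)\le C\,R(K,T).$$

The proof is in Appendix C. When $\zeta=\infty$ and $K\le K_0$, only Phase 1 runs. The method is then AdaSVRG with doubling inner-loops, and its updates do not use $L$. By Theorem 2, knowing $L$ and reading whole components improves on it by at most a constant factor.

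Substituting into $R$ gives the following consequences.

**Corollary 1.** *Let $n\ge16T\log_2T$ and $\Delta=LD^2$. In (a)–(c), let $\zeta=\infty$.*

- *(a) For $K\le\log_2\log_2T$, we have $\mathcal E(K,T)\asymp LD^2\,T^{-1+2^{-K}}$.*
- *(b) An $O(LD^2/T)$ error requires $\log_2\log_2T-O(1)$ snapshots, and $\lceil\log_2\log_2T\rceil$ snapshots suffice.*
- *(c) For $K\ge2\log_2\log_2T$, we have $\mathcal E(K,T)\asymp LD^2/(KT)$.*
- *(d) If $\zeta=0$, then $\mathcal E(K,T)\asymp LD^2/(KT)$ for every $K$.*
- *(e) If $4LD^2/T\le\zeta^2\le LD^2$, then $R(K,T)$ equals the rate for $K+1$ snapshots, initial suboptimality $\zeta^2$, and no interpolation assumption.*

Part (b) shows that the $\Theta(\log T)$ snapshots of multi-stage AdaSVRG can be reduced exponentially, and no further. Beyond $K_0$ snapshots, Algorithm 1 changes its inner method. The reason is that AdaSVRG really incurs the first term of (1), however good its snapshot is. We prove this in Appendix E.

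**Proposition 1.** *For every $n\ge6$, there is a one-dimensional instance with strongly convex $f$ and the following property. From any snapshot $w\neq w^*$, an outer-loop of AdaSVRG with $m=n$ has expected error at least $LD^2/(128n)$.*

## 5 Discussion

Snapshots play two successive roles. Each of the first $\log_2\log_2s$ takes a square root of the ratio between the error and $LD^2/T$. Later ones pay off through acceleration, with $j$ further snapshots dividing the error by about $j$. The recursion behind AdaSVRG describes the first regime exactly, for all algorithms.

Our results have two limitations. The hard instances have dimension $B\,T^{O(K)}$, and better rates may hold in low dimension. Also, when components are read in full and $K$ is much larger than $K_0$, Theorems 2 and 3 differ by the factor $\Lambda$. We do not know which of the two is tight in that model.

---

# Supplementary material

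**Organization of the Appendix**

- A: The hard instance
- B: Proof of Theorems 1 and 2
- C: Proof of Lemma 1 and Theorem 3
- D: Helper lemmas
- E: Proof of Proposition 1

## A The hard instance

### A.1 Parameters

Let $p=1/(64T)$. We choose an integer $H\ge1$ and a number $\sigma\ge0$ as follows.

- **Case (i), $s<16$:** let $H=1$ and $\sigma=0$.
- **Case (ii), $s\ge16$:** let $H=\min\{K+1,\lfloor K_0\rfloor-1\}$ and $\sigma=s^{2^{-(H-1)}}/16$. Since $H-1\le K_0-2$, we have $\sigma\ge1$.

Set $\ell=2(K+1-H)\ge0$ and $J=H+\ell\ge K+1$. Levels $1,\dots,H$ form the *head*, and the remaining $\ell$ levels form the *tail*. Let $q=\ell p$ for Theorem 1, and $q=p$ for Theorem 2. Define $r_0=2^{-H}$ and

| | $p_j$ | $r_j$ | $\sigma_j$ |
|---|---|---|---|
| $1\le j<H$ | $2^{j-H}p$ | $2^{j-H}$ | $8\sigma_{j+1}(1+\sigma_{j+1})$ |
| $j=H$ | $p$ | $1$ | $\sigma$ |
| $H<j\le J$ | $q$ | $\ell^{-1/2}$ | $0$ |

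Finally, let
$$b_j=\frac{(1+\sigma_j)r_j}{r_{j-1}},\qquad k_1=1,\qquad k_j=\lceil b_j^2\rceil\ \ (j\ge2),\qquad \alpha_j=\frac{b_j}{\sqrt{k_j}}.$$
Then $\alpha_j\le1$ for $j\geq2$. In the tail, $k_j=1$, and $b_j=1$ except for $b_{H+1}=\ell^{-1/2}$.

In case (ii), every head value $\sigma_j$ is at least $1$. Hence $16\sigma_{j-1}\le(16\sigma_j)^2$ for $2\le j\le H$, which gives
$$\sigma_H\le\dots\le\sigma_1\le s/16.\tag{2}$$
For $2\le j\le H$ it follows that $k_j\le4(1+\sigma_j)^2+1\le\sigma_{j-1}+1\le T$. Also $\ell\le2K$, so $q\le1$. In both cases, therefore, $k_jp_j\le1$ for all $j$, and $p\sigma\le1$.

We use $n_0=1/p_1=32\cdot2^HT$ components, indexed by $\mathbb Z_{n_0}$. Every $n_0p_j$ is an integer. Since $2^H\le\frac12\log_2T$ in both cases, $n_0\le16T\log_2T\le n$.

### A.2 The forest and its owners

The roots of the forest are the vectors $\omega\in(\mathbb Z_{n_0})^J$. A node of depth $|v|=j\le J$ is a tuple $v=(\omega,a_1,\dots,a_j)$ with $a_i\in\{0,\dots,k_i-1\}$. Its parent $v^-$ is obtained by dropping $a_j$. There are $N_j=n_0^Jk_1\cdots k_j$ nodes at depth $j$.

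The *owners* of a node of depth $j\ge1$ are the components in
$$O(v)=\omega_j+a_jn_0p_j+\{0,\dots,n_0p_j-1\}\subset\mathbb Z_{n_0}.$$
There is one exception: for Theorem 2, tail nodes inherit their owners, so that $O(v)=O(v^-)$.

In either version, $|O(v)|=n_0p_{|v|}$. Siblings have disjoint owner sets because $k_jp_j\le1$.

Let $v_0,\dots,v_J$ be the path to a uniformly random leaf. Each fixed component belongs to $O(v_j)$ with probability $p_j$. In the version for Theorem 1, the sets $O(v_1),\dots,O(v_J)$ are independent.

### A.3 The functions

Each non-root node carries a variable $x_v\in\mathbb R^M$ and an orthogonal matrix $U_v$. The integer $M$ is chosen in Appendix B. Fix a unit vector $e\in\mathbb R^M$, and give each root the constant value $x_\omega=r_0e/\sqrt{N_0}$. Define
$$h_i(x)=\frac12\sum_{v:\ i\in O(v)}\big\|x_v-\alpha_{|v|}U_vx_{v^-}\big\|^2+\frac{p\sigma}2\sum_{|v|=H}\|x_v\|^2,\qquad h=\frac1{n_0}\sum_ih_i .$$

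Define unit vectors by $y_\omega=e$ and $y_v=U_vy_{v^-}$. For a point $x$ and a path $v_0,\dots,v_J$, put
$$t_j=\sqrt{N_j}\,\langle y_{v_j},x_{v_j}\rangle ,$$
so that $t_0=r_0$. We write $\mathbb E_{\rm leaf}$ for the average over all such paths.

**Lemma 2** (Properties of the instance). *The following hold for any choice of the matrices $U_v$.*

- *(a) Each $h_i$ is a nonnegative, convex, $5$-smooth quadratic.*
- *(b) $h$ has a global minimizer of norm less than $2$.*
- *(c) In case (i), $h(0)-h^*\le1/T$ and $h^*=0$. In case (ii), $h(0)-h^*\le s/T$ and $h^*\le s^2/T$.*
- *(d) Let $\gamma=p\sigma/2$ if $\ell=0$, and $\gamma=q/(4\ell^2)$ otherwise. Then for every $x$,*
$$h(x)-h^*\ge\gamma\,\mathbb E_{\rm leaf}\,(1-t_J/r_J)^2.$$

*Proof.* (a) Nonnegativity and convexity are clear. Consider a direction $u$, extended by zero at the roots. A component owns at most one child of any node, and $\alpha_j\le1$ for $j\ge2$. Therefore
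$$\langle u,\nabla^2h_i\,u\rangle\le2\sum_{v:\ i\in O(v)}\big(\|u_v\|^2+\|u_{v^-}\|^2\big)+p\sigma\|u\|^2\le5\|u\|^2 .$$

(b) In $h$, the term of a node at depth $j$ has weight $p_j$. Since $N_j=k_jN_{j-1}$,
$$\sqrt{N_j}\,\langle y_{v_j},\,x_{v_j}-\alpha_jU_{v_j}x_{v_{j-1}}\rangle=t_j-b_jt_{j-1}.$$
The node $v_j$ of a random path is uniform at depth $j$. Projecting each term onto its vector $y_v$ thus gives
$$h(x)\ge\mathbb E_{\rm leaf}F(t_1,\dots,t_J),\qquad F(t)=\frac12\sum_{j=1}^Jp_j(t_j-b_jt_{j-1})^2+\frac{p\sigma}{2}t_H^2.\tag{3}$$
Equality holds whenever every $x_v$ is a multiple of $y_v$.

We claim that $r=(r_1,\dots,r_J)$ minimizes $F$. Using $b_jr_{j-1}-r_j=\sigma_jr_j$, we get
$$\partial_jF(r)=-p_j\sigma_jr_j+b_{j+1}p_{j+1}\sigma_{j+1}r_{j+1}+p\sigma\,\mathbf 1_{\{j=H\}},$$
where the middle term is absent for $j=J$.

- For $j<H$, the middle term equals $8\sigma_{j+1}(1+\sigma_{j+1})p_jr_j=p_j\sigma_jr_j$.
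- For $j=H$, the middle term vanishes and the other two cancel.
- For $j>H$, all terms vanish.

This proves the claim. By (3), the point $x^*_v=r_{|v|}y_v/\sqrt{N_{|v|}}$ minimizes $h$, and $h^*=F(r)$. Moreover, $\|x^*\|^2=\sum_{j\ge1}r_j^2\le\frac43+1<4$.

(c) Let $Q$ be the homogeneous quadratic part of $F$, obtained by replacing $t_0$ with $0$. Then $F(t)=F(0)-p_1b_1r_0t_1+Q(t)$. Stationarity at $r$ gives $2Q(r)=p_1b_1r_0r_1$. Hence
$$h(0)-h^*=\tfrac12p_1(1+\sigma_1)r_1^2,\qquad h^*\le h(0)=\tfrac12p_1(1+\sigma_1)^2r_1^2 .$$
In case (ii), both claims follow from (2). In case (i), all the $\sigma_j$ vanish, so $h^*=F(r)=0$ and $h(0)=p/2$.

(d) Put $\tau=t-r$ and $\tau_0=0$, so that $F(t)-F(r)=Q(\tau)$. By (3), it suffices to show that $Q(\tau)\ge\gamma(\tau_J/r_J)^2$.

If $\ell=0$, then $J=H$ and $r_J=1$, and the last term of $Q$ gives the inequality.

If $\ell>0$, then
$$2Q(\tau)\ge p\tau_H^2+q\sum_{j>H}(\tau_j-b_j\tau_{j-1})^2 .$$
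The term $p\tau_H^2$ comes from the summand $j=1$ in case (i), and from $\sigma\ge1$ in case (ii). We also have
$$\tau_J=\ell^{-1/2}\tau_H+\sum_{j>H}(\tau_j-b_j\tau_{j-1}).$$
By Cauchy–Schwarz and $q\le\ell^2p$,
$$\tau_J^2\le\Big(\frac1{\ell p}+\frac\ell q\Big)\,2Q(\tau)\le\frac{4\ell}{q}\,Q(\tau).$$
Since $r_J^2=1/\ell$, this is the required inequality. ∎

## B Proof of Theorems 1 and 2

**Step 1: Scaling.** Take $\lfloor n/n_0\rfloor$ copies of each function $\frac{LD^2}{80}h_i(4x/D)$, and let the remaining components be zero. Let $X$ be the ball of radius $D/2$ around $w_0=0$. Then
$$f(x)=\beta\,\frac{LD^2}{80}\,h(4x/D)\qquad\text{for some }\beta\in[1/2,1].$$

Lemma 2(a) and (b) give conditions 1 and 2. Conditions 3 and 4 follow from Lemma 2(c) and the nonnegativity of the components. In case (i), this uses $\Delta\ge LD^2/T$. In case (ii), it uses $LD^2s/T\le\Delta$ and $LD^2s^2/T\le\zeta^2$, which hold by the definition of $s$.

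Each query to this instance can be answered with at most one query of the same kind to the family $(h_i)$. We may therefore consider an algorithm for $(h_i)$ whose output satisfies $\|\hat x\|\le2$.

Draw the matrices $U_v$ independently from Haar measure and run the algorithm. Independently, draw a uniformly random path $v_0,\dots,v_J$. From now on, $t_J$ is evaluated at $\hat x$.

**Step 2: A random path is often left unfinished.** We attach to the path a counter that starts at $0$ and stops at $J$. It moves from $j-1$ to $j$ at any snapshot, and also at any component query whose index lies in $O(v_j)$. Each query moves it at most once.

For each theorem, we define an event $G$ and show that $\mathbb P(G)\ge1/2$. To do so, we condition on the whole run of the algorithm. The sequence of queries is then fixed, while the path is still uniform. Let $A$ be the event that some queried or read component owns a head node of the path. By a union bound,
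$$\mathbb P(A)\le T\sum_{j\le H}p_j\le2pT=1/32 .$$

*For Theorem 2*, let $G=A^c$. Tail nodes inherit their owners, so on $G$ no component that is read owns any node of the path. Only snapshots move the counter, and it ends at a value at most $K<J$.

*For Theorem 1*, let $G$ be the event that the counter ends below $J$. On $A^c$, passing the head takes $H$ snapshots. If $\ell=0$, then $H=K+1$, so $A^c\subset G$.

Suppose now that $\ell>0$. On $A^c\cap G^c$, at most $K-H<\ell/2$ tail levels are passed by snapshots. Hence more than $\ell/2$ are passed by component queries.

Call a tail level $j$ *quick* if the counter reaches $j-1$ and one of the next $\lfloor4T/\ell\rfloor$ component queries has its index in $O(v_j)$. The time at which the counter reaches $j-1$ depends only on $O(v_1),\dots,O(v_{j-1})$. By independence, level $j$ is quick with probability at most $(4T/\ell)\,q=1/16$.

A tail level that is passed by a component query but is not quick consumes more than $4T/\ell$ component queries. There are fewer than $\ell/4$ such levels. So on $A^c\cap G^c$, at least $\ell/4$ levels are quick. By Markov's inequality, this has probability at most $1/4$. Therefore $\mathbb P(G)\ge1-\frac1{32}-\frac14\ge\frac12$.

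**Step 3: The end of an unfinished path is unknown.** We now fix the path instead, together with the algorithm's random seed and all the matrices off the path.

The value and gradient of $h_i$ at $x$ are determined by $x$ and the pairs $(U_vx_{v^-},\,U_v^\top x_v)$ for the nodes $v$ that $i$ owns. Each component query or rich snapshot can thus be simulated by probes of $U_{v_1},\dots,U_{v_J}$, in the sense of Lemma 3 (Appendix D). At most $P=J(BK+T)$ probes are needed in total.

The arguments of all probes belonging to one query are known in advance, so we may issue these probes in order of decreasing depth. The progress in Lemma 3 then equals the counter of Step 2.

For Theorem 2, reading a component that owns no node of the path requires no probe. If the algorithm asks to read any other component, the simulation stops and outputs $0$. This does not happen on $G$.

Otherwise, the simulation outputs $\hat x_{v_J}/2$, which has norm at most $1$. On $G$, its progress is less than $J$. Applying Lemma 3 and averaging over what we fixed,
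$$\mathbb E\big[\mathbf 1_G\,(t_J/r_J)^2\big]\le\frac{4N_J}{r_J^2}\cdot\frac{J(2P+1)}{M-2P-1}.$$
We choose $M$ so that the right-hand side is at most $1/8$. Since $J\le2K+1$ and $N_J\le(n_0T)^J$, a total dimension of $B\,T^{O(K)}$ suffices.

**Step 4: Conclusion.** For every real $a$, $(1-a)^2\ge\frac12-a^2$. Combining Lemma 2(d) with Steps 2 and 3,
$$\mathbb Eh(\hat x)-h^*\ge\gamma\Big(\frac12\mathbb P(G)-\frac18\Big)\ge\frac\gamma8 .$$
Some fixed choice of the matrices therefore gives $\mathbb Ef(\hat w)-f^*\ge LD^2\gamma/1280$. It remains to estimate $\gamma$.

If $\ell=0$, we are in case (ii) with $H=K+1$. Then $\gamma=s^{2^{-K}}/(2048\,T)$, and both theorems follow.

If $\ell>0$, then $K\ge H>K_0-2$ in both cases. This gives $s^{2^{-K}}<16$ and $\ell\le2(K-K_0+3)\le6\Lambda$.

- For Theorem 1, $\gamma=p/(4\ell)\ge p/(24\Lambda)$.
- For Theorem 2, $\gamma=p/(4\ell^2)\ge p/(144\Lambda^2)$.

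Since $p=1/(64T)$ and $R(K,T)\le16LD^2/(T\Lambda)$, both theorems follow again. ∎

## C Proof of Lemma 1 and Theorem 3

*Proof of Lemma 1.* For both estimators, the conditional second moment of $g_t$ is at most $4L(f(x_t)-f^*+\nu)$. For the variance-reduced estimator, this is the bound of Johnson and Zhang (2013, proof of Theorem 1), which uses only conditions 1 and 2. For the plain estimator, it follows from $\|\nabla f_i(x)\|^2\le2L(f_i(x)-\inf f_i)$.

The scalar AdaGrad regret bound (see Dubois-Taine et al., 2021, proof of Lemma 1) states that, for any sequence of vectors $g_t$,
$$\sum_{t\le m}\langle g_t,x_t-w^*\rangle\le\sqrt2D\Big(\sum_{t\le m}\|g_t\|^2\Big)^{1/2}.$$
Let $S=\sum_{t\le m}(\mathbb Ef(x_t)-f^*)$. Unbiasedness, convexity and Jensen's inequality give $S^2\le\rho^2(S+m\nu)$. Hence $S\le\rho^2+\rho\sqrt{m\nu}$. Finally, $\mathbb Ef(\bar x)-f^*\le S/m$. ∎

*Proof of Theorem 3.* The algorithm takes $K_1+K_2=K$ snapshots. Its number of component queries is at most
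$$m+2(2m+K_1)+2(m+K_2)=7m+2K\le T.$$

Let $u=\rho^2/m$, so that $LD^2/T\le u\le128LD^2/T$. Let $\Delta_k$ be the expected error after $k$ outer-loops of Phase 1.

If Phase 0 is skipped, then $\Delta_0\le\Delta\le us$. Otherwise $\zeta^2\le us^2$, and Lemma 1 gives $\Delta_0\le u+\sqrt{u\zeta^2}\le2us$.

In Phase 1, Lemma 1 and Jensen's inequality give
$$\Delta_k\le2^{K_1-k}u+\sqrt{2^{K_1-k}u\,\Delta_{k-1}} .$$
Since $1+\sqrt8\le4$, induction on $k$ yields
$$\Delta_k\le4\cdot2^{K_1-k}\,u\,s^{2^{-k}}.$$

If $K_2=0$, then $K_1=K$ and $\Lambda\le2$, and the theorem follows.

If $K_2\geq1$, then $K_1=\lceil K_0\rceil$, so $\Delta_{K_1}\le8u$. By Lemma 4, the final error is at most
$$\frac4{(K_2+3)^2}\Big(16u+\frac{3LD^2K_2}{2m}\Big)\le\frac{22u}{K_2+3}\le\frac{22u}{\Lambda}.$$
This is at most a constant times $R(K,T)$. ∎

## D Helper lemmas

The conditioning argument in the next lemma is standard in lower bounds for matrix–vector queries (Simchowitz et al., 2018; Chewi et al., 2023).

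**Lemma 3** (Chasing a vector through random rotations). *Let $U_1,\dots,U_J$ be independent Haar-distributed orthogonal $M\times M$ matrices. Let $y_0$ be a fixed unit vector, and let $y_j=U_jy_{j-1}$.*

*A procedure makes at most $P$ adaptive probes, where the probe $(j,a,b)$ returns $(U_ja,\,U_j^\top b)$. Its progress starts at $0$, and moves from $j-1$ to $j$ when it makes a probe with index $j$. It then outputs a vector $u$ with $\|u\|\le1$. If $M>2P+1$, then*
$$\mathbb E\big[\langle u,y_J\rangle^2\,\mathbf 1\{\text{final progress}<J\}\big]\le\frac{J(2P+1)}{M-2P-1}.$$

*Proof.* For the analysis, we enlarge the record of observations. Just before answering the probe that raises the progress to $j$, we disclose $y_j$. After the output is produced, we disclose the remaining vectors $y_j$ in increasing order.

At any moment, let $S_j$ be the span of the following vectors: the vectors $a$ and $U_j^\top b$ from the answered probes with index $j$, and $y_{j-1}$ if $y_j$ has been disclosed. Let $S_{J+1}$ be $\{0\}$ before the output, and $\operatorname{span}(u)$ after it. All these subspaces are determined by the record and have dimension at most $2P+1$.

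Given the record, the matrices are independent. Each $U_j$ is known on $S_j$, and is a uniformly random isometry from $S_j^\perp$ onto $(U_jS_j)^\perp$. This follows by induction on the observations. Each observation is the image or preimage, under one matrix, of a vector determined by the earlier record. By Haar invariance, a uniform isometry conditioned on one image or preimage is uniform between the remaining orthogonal complements.

Let $\delta_j=\|\Pi_{S_{j+1}}y_j\|^2$, evaluated at the moment $y_j$ is disclosed. The vector $y_0$ counts as disclosed at the start, so $\delta_0=0$.

No probe with index $j$ is answered between the disclosures of $y_{j-1}$ and $y_j$, so $S_j$ does not change in that interval. Condition on the record just before $y_j$ is disclosed, and write
$$y_j=U_j\Pi_{S_j}y_{j-1}+U_j\Pi_{S_j^\perp}y_{j-1}.$$
The first term is known and has squared norm $\delta_{j-1}$. The second is uniform on a centred sphere of radius at most $1$, in a known subspace of dimension at least $M-2P-1$. The subspace $S_{j+1}$ is also known. The cross term has mean zero, so
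$$\mathbb E\delta_j\le\mathbb E\delta_{j-1}+\frac{2P+1}{M-2P-1}.$$
Summing over $j$ bounds $\mathbb E\delta_J$ by the right-hand side of the lemma. If the final progress is less than $J$, then $y_J$ is disclosed after the output, and so $\delta_J\ge\langle u,y_J\rangle^2$. ∎

The next argument follows Allen-Zhu (2017) and Zhou et al. (2018). We include it because we need an arbitrary inner-loop length.

**Lemma 4** (Momentum phase). *Suppose that Phase 2 starts with expected error $\epsilon_0$ and runs $K_2\ge1$ outer-loops of length $m'$. Its final expected error is at most*
$$\frac4{(K_2+3)^2}\Big(2\epsilon_0+\frac{3LD^2}{2m'}\Big).$$

*Proof.* Consider one inner step from $z$ to $z^+$. Let $g=g(y;w)$, and let $y^+=y+\theta(z^+-z)$ be the recorded point. By smoothness and Young's inequality,
$$f(y^+)\le f(y)+\theta\langle g,z^+-z\rangle+\frac{3L\theta^2}2\|z^+-z\|^2+\frac{\|g-\nabla f(y)\|^2}{4L}.$$
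The point $z^+$ minimizes the sum of the two middle terms over $X$. By strong convexity, that sum is at most
$$\theta\langle g,w^*-z\rangle+\frac{3L\theta^2}{2}\big(\|z-w^*\|^2-\|z^+-w^*\|^2\big).$$

Let $V=f(w)-f(y)-\langle\nabla f(y),w-y\rangle\ge0$. Since the components are convex and smooth,
$$\mathbb E\|g-\nabla f(y)\|^2\le\mathbb E\|\nabla f_i(y)-\nabla f_i(w)\|^2\le2LV.$$
Since $y+\theta(w^*-z)=(1-\theta)w+\theta w^*$, convexity gives
$$f(y)+\theta\langle\nabla f(y),w^*-z\rangle\le(1-\theta)(f(w)-V)+\theta f^*.$$
We take expectations and combine these inequalities. As $\theta\le1/2$, the total coefficient of $V$ is nonpositive, and we drop this term.

Let $\epsilon_k$ be the expected error after outer-loop $k$, and let $Z_k=\mathbb E\|z-w^*\|^2$ at that time. Averaging over the inner steps, with $\theta_k=2/(k+3)$, we obtain
$$\frac{\epsilon_k}{\theta_k^2}\le\frac{1-\theta_k}{\theta_k^2}\,\epsilon_{k-1}+\frac{3L}{2m'}(Z_{k-1}-Z_k).$$
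The coefficient $(1-\theta_k)/\theta_k^2$ equals $2$ for $k=1$, and is at most $1/\theta_{k-1}^2$ for $k\ge2$. Summing over $k$ and using $Z_0\le D^2$ completes the proof. ∎

## E Proof of Proposition 1

Let $X=[-D/2,D/2]$, $f_1(x)=Lx^2/2$, and $f_i=0$ for $i\ge2$. Then $f(x)=Lx^2/(2n)$ and $w^*=0$. By symmetry, we may assume that $w>0$.

With probability $(1-1/n)^n\ge1/4$, the index $1$ is never drawn during the outer-loop. On this event, $g_t=f'(w)>0$ for all $t$, so
$$x_{t+1}=\Pi_X\big(x_t-D/\sqrt{2t}\big).$$
It follows that $x_2<0$ and that $x_t=-D/2$ for all $t\ge3$. For $n\ge6$, the output therefore satisfies
$$\bar x\le-\frac{(n-3)D}{2n}\le-\frac D4 .$$
On this event, $f(\bar x)-f^*\ge LD^2/(32n)$. Multiplying by its probability proves the claim. ∎
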